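# On the exact range of consistent estimation in the ARCH model with stationary liquidity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the ARCH model whose volatility contains an unobserved stationary liquidity process with known autocovariance. For innovations with a regular density and a positive intercept, we prove that the three parameters can be estimated consistently if and only if $\mathbb E\log(\alpha_1\epsilon_0^2)\le 0$. For Gaussian innovations this enlarges the known range $\alpha_1<0.31\ldots$ to $\alpha_1\le 3.56\ldots$ One trimmed Yule–Walker estimator covers the whole range. It needs two moments of the liquidity, no mixing condition and no choice of sign. We also give rates of convergence and several examples.

## 1 Introduction

In the ARCH model of Engle [8] and the GARCH model of Bollerslev [5], the volatility is a function of past returns. Bahamonde, Torres and Tudor [2] studied a version that also contains a liquidity term, given by squared increments of a fractional Brownian motion. Ilmonen, Torres, Tudor, Viitasaari and Voutilainen [13] allowed a general stationary liquidity $L$, which gives model (1) below. Estimation is difficult because $L$ is unobserved, may have long memory, and is correlated with past squared returns.

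The strongest consistency result that we know for this model is in [13, Theorems 3.8 and 3.10]. It rests on the quadratic Yule–Walker equations of [14] and assumes
$$\mathbb E\epsilon_0^8<\infty,\qquad \mathbb EL_0^4<\infty,\qquad \alpha_1^4\,\mathbb E\epsilon_0^8<1,$$
together with the decay of covariances of $L$ up to order four. It also requires the quadratic equation to be nondegenerate and the correct root to be selected (see [15] on this selection). The conclusion is convergence in probability.

Here we determine how far consistency extends. Put $\Lambda=\mathbb E\log(\alpha_1\epsilon_0^2)$. Theorem 3.6 gives a single estimator of all three parameters that is strongly consistent whenever $\Lambda<0$. Under mild conditions it remains consistent when $\Lambda=0$, where there is no stationary solution. The liquidity needs only two moments. The innovations need only a moment of some order above two, and their law may be unknown. The exception is a liquidity with an ARMA(1,1) covariance, white noise included. There we use the kurtosis of $\epsilon_0$ and a moment of some order above four, and an example shows that knowledge of the kurtosis cannot simply be dropped. Theorem 3.7 gives polynomial rates, and Theorem 3.8 shows that no estimator is consistent when $\Lambda>0$.

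The ergodic theorem alone would extend the result of [13] to $\alpha_1^2\mathbb E\epsilon_0^4<1$. Beyond that point the autocovariance of $X^2$ does not exist, and sample autocorrelations can have random limits even in the classical ARCH model [7]. Trimming estimating equations is a known remedy for heavy tails, see Hill and Renault [12] and Hill [11]. In our setting it raises two problems. The retained times depend on the hidden process, and on the boundary they form a vanishing fraction of the sample. Moreover, the trimmed equations have diverging coefficients, so they have no limit from which to identify the parameters. These problems are solved in Lemmas 3.2 and 3.5.

We also draw on some other ideas. The use of ladder epochs for critical affine recursions is classical, see [1]. The principle that heavy tails can override a hidden variable appears, for instance, in [4]. Theorem 3.8 is the counterpart for our model of the fact that the intercept of an explosive GARCH process cannot be estimated, due to Francq and Zakoïan [10].

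Section 2 describes the model and its second order structure. Section 3 establishes the limits of trimmed averages, constructs the estimator, proves the main theorems and treats the examples.

## 2 The model

For $t\ge1$ let
$$X_t=\sigma_t\epsilon_t,\qquad \sigma_t^2=\alpha_0+\alpha_1X_{t-1}^2+l_1L_{t-1},\tag{1}$$
where $\alpha_0\ge0$ and $\alpha_1,l_1>0$. The sequence $(\epsilon_t)_{t\in\mathbb Z}$ is i.i.d. with mean zero and variance one. The liquidity $(L_t)_{t\in\mathbb Z}$ is nonnegative, strictly stationary and independent of $\epsilon$, with $\mathbb EL_0=1$. The initial value is arbitrary, provided that $(X_0,L)$ is independent of $(\epsilon_t)_{t\ge1}$. This includes the stationary solution of [13].

Let $s(n)=\mathrm{Cov}(L_0,L_n)$. We assume throughout:

**(L)** $0<s(0)<\infty$, $s(n)\to0$, and $N^{-1}\sum_{t=1}^NL_tL_{t+n}\to1+s(n)$ in probability for every $n\ge0$.

The last condition holds if $L$ is ergodic. It also follows from the hypotheses of [13], by Lemma 3.2 there.

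We write $\theta=(\alpha_0,\alpha_1,l_1)$ and
$$\alpha=\alpha_1,\quad \lambda=l_1^2,\quad \mu=\alpha_0+l_1,\quad \nu=\mathbb E\epsilon_0^4\in[1,\infty],$$
$$Y_t=X_t^2,\quad \eta_t=\epsilon_t^2,\quad A_t=\alpha\eta_t,\quad B_t=\alpha_0+l_1L_t,\quad V_t=\alpha Y_t+B_t,\quad Z_t=V_t(\eta_{t+1}-1).$$
Then $Y_{t+1}=\eta_{t+1}V_t$, and hence
$$U_t:=Y_{t+1}-\alpha Y_t=B_t+Z_t,\tag{2}$$
$$\alpha Y_t=\alpha Y_0A_1\cdots A_t+\sum_{j=0}^{t-1}B_jA_{j+1}\cdots A_t.\tag{3}$$
The filtration $\mathcal F_t=\sigma(X_0,L,\epsilon_1,\dots,\epsilon_t)$ contains the whole path of $L$. The positive constants $c,C$ may change from line to line.

**Remark 2.1.** To prove convergence, almost surely or in probability, to a limit that depends only on $\theta$, $s$ and the law of $\epsilon_0$, we may suppose that $L$ is ergodic and $X_0$ is bounded. Indeed, by (L) and Birkhoff's theorem, almost every ergodic component of $L$ has mean one and autocovariance $s$. We can therefore condition on the invariant $\sigma$-field of $L$. Replacing $X_0$ by $X_0\mathbf 1_{\{|X_0|\le M\}}$ changes the process only on an event whose probability tends to zero as $M\to\infty$. Note also that $(L,\epsilon)$ is ergodic when $L$ is, because $\epsilon$ is i.i.d. and independent of $L$.

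### 2.1 The stationary regime

The following facts are standard, see [6] and [13, Lemma 2.5].

**Lemma 2.2.** *Suppose that $\Lambda\in[-\infty,0)$. Then*
$$Y_t^*=\alpha^{-1}\sum_{j<t}B_jA_{j+1}\cdots A_t$$
*is finite and stationary, and $Y_t-Y_t^*\to0$ almost surely. Its mean is $\mu/(1-\alpha)$ if $\alpha<1$ and is infinite otherwise. Its second moment is finite if and only if $\alpha^2\nu<1$.*

*Proof.* The products of the $A_i$ decay exponentially by the law of large numbers, and $B_j=o(|j|)$ almost surely by the Borel–Cantelli lemma. Hence the series converges, and $Y_t-Y_t^*=A_1\cdots A_t(Y_0-Y_0^*)\to0$. The term of the sum with $k$ factors $A_i$ has mean $\mu\alpha^k$ and second moment $(\alpha^2\nu)^k\mathbb EB_0^2$. Since all terms are nonnegative, the remaining claims follow from Tonelli's theorem and Minkowski's inequality. ∎

### 2.2 Identification of the model parameters

The lags that we use depend only on the known function $s$.

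**Case I: there is no $\rho$ such that $s(n+1)=\rho s(n)$ for all $n\ge1$.** The sequences $(s(n))_{n\ge2}$ and $(s(n-1)+s(n+1))_{n\ge2}$ are then linearly independent. Indeed, otherwise either $s(n)=0$ for all $n\geq2$, or $(s(n))_{n\ge1}$ solves a second order recurrence whose characteristic roots have product one. A solution of such a recurrence that tends to zero is geometric. We fix $m$ so that the two sequences are already independent on $2\le n\le m-1$, and we put $I=\{1,\dots,m\}$ and $d=1$.

**Case II: such a $\rho$ exists.** We may take $|\rho|<1$. In this case we assume that $\nu$ is finite and known, as in [13, Definition 3.7]. We put $m=2$, $I=\{0,1,2\}$ and $d=2$.

In both cases let $\mathbf s=(s(n))_{n\in I}$, which is a nonzero vector. If $\alpha^2\nu<1$, let $\gamma$ be the autocovariance of $Y^*$. It is determined by $\theta$, $s$ and $\nu$.

**Lemma 2.3.** *Suppose that $\alpha^2\nu<1$ and $a\in[0,1]$, and put*
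$$h_a(n)=\gamma(n+1)+\gamma(n-1)-(a+\alpha)\gamma(n).$$
*Then $(h_a(n))_{n\in I}$ is not a real multiple of $\mathbf s$.*

*Proof.* Note that $\alpha<1$. Suppose that $h_a=xs$ on $I$ for some real $x$.

*Case I.* Put $Du(n)=(1+\alpha^2)u(n)-\alpha(u(n+1)+u(n-1))$. For the stationary solution, $Z$ is a white noise uncorrelated with $B$. Hence (2) gives $D\gamma(n)=\lambda s(n)$ for $n\geq1$, which is the Yule–Walker equation of [13]. Applying $D$ to $h_a=xs$ yields, for $2\le n\le m-1$,
$$\lambda\big(s(n+1)+s(n-1)-(a+\alpha)s(n)\big)=x\,Ds(n).$$
By linear independence, $\lambda=-x\alpha$ and $-\lambda(a+\alpha)=x(1+\alpha^2)$. Thus $a\alpha=1$, a contradiction.

*Case II.* For $n\ge0$,
$$\gamma(n+1)-\alpha\gamma(n)=\mathrm{Cov}(B_n,Y_0^*)=\lambda\sum_{j\ge1}\alpha^{j-1}s(n+j)=\frac{\lambda s(n+1)}{1-\alpha\rho}.$$
Hence $(\gamma(n))_{n\ge0}$ and $(s(n))_{n\ge1}$ both solve $u(n+2)=(\alpha+\rho)u(n+1)-\alpha\rho u(n)$. The sequence $h_a-xs$ is even, solves this recurrence for $n\ge1$, and vanishes at $0,1,2$. It therefore vanishes on $\mathbb Z$.

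Both $\gamma$ and $s$ decay exponentially, so their spectral densities $\varphi_\gamma,\varphi_s\ge0$ are real analytic and satisfy
$$(2\cos\omega-a-\alpha)\,\varphi_\gamma(\omega)=x\,\varphi_s(\omega).$$
Since $\gamma(0)>0$, the function $\varphi_\gamma$ is positive almost everywhere. As $0<a+\alpha<2$, the left side takes both signs. The right side does not. ∎

## 3 Parameter estimation

We observe $X_1,\dots,X_{N+m+1}$. Given thresholds $K=K_N$ and $J=J_N$, put
$$v_t=\mathbf 1_{\{Y_t\le K\}},\qquad w_t=v_t\mathbf 1_{\{Y_{t+1}\le J\}},\qquad \langle\xi_t\rangle=\frac{\sum w_t\xi_t}{\sum w_t}.$$
Sums without limits run over $1\le t\le N$. Thus the window $(Y_t,\dots,Y_{t+m+1})$ is kept or discarded according to its first two entries only. We also write
$$\mathrm{cov}(\xi_t,\xi_t')=\langle\xi_t\xi_t'\rangle-\langle\xi_t\rangle\langle\xi_t'\rangle,\qquad \Gamma=\langle Y_t^2\rangle,\qquad \beta_t=1+\sum_{i=0}^mB_{t+i}.$$

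We treat a stationary and a critical regime together.

**(S)** $\Lambda<0$. Here limits are almost sure, and $b_N=N$.

**(C)** $\Lambda=0$, $\alpha_0>0$ and $0<\mathrm{Var}(\log\eta_0)<\infty$. Here limits are in probability, and $b_N=\sqrt N$.

In (C), Jensen's inequality gives $\alpha>1$. In both regimes, $\alpha^2\nu\ge1$ implies $\nu>1$.

### 3.1 Consistency of trimmed averages

We first count the moderate values of a critical recursion without liquidity.

**Lemma 3.1.** *Assume (C), and let $W_0=1$ and $W_t=A_tW_{t-1}+1$.*

*(a) For all real $y$ and all $N$, we have $\mathbb E\sum\mathbf 1_{\{y\le\log W_t\le y+1\}}\le C\sqrt N$.*

*(b) If $K\to\infty$, then $N^{-1/2}\sum\mathbf 1_{\{W_t\le K\}}\to\infty$ in probability.*

*Proof.* The random walk $S_t=\sum_{i=1}^t\log A_i$ is centred with finite positive variance, and $W_t=\sum_{j=0}^te^{S_t-S_j}$.

(a) We use a discrete form of Tanaka's formula. Let $\zeta=\log A_1$ and $c_0=\frac12\mathbb E\zeta^+>0$. For real $z$,
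$$\mathbb E(z+\zeta)^+-z^+=\tfrac12\big(\mathbb E|z+\zeta|-|z|\big)\ge(2c_0-|z|)^+.$$
Since $\log W_{t+1}\ge\log W_t+\log A_{t+1}$, it follows that
$$\mathbb E(\log W_{t+1}-y)^+-\mathbb E(\log W_t-y)^+\ge c_0\,\mathbb P(|\log W_t-y|\le c_0).$$
The sum of the left side over $0\le t\le N$ is at most
$$\mathbb E\log W_{N+1}\le\log(N+2)+\mathbb E\max_{0\le j\le N+1}S_j\le C\sqrt N,$$
by time reversal and Doob's inequality. Covering a unit interval by intervals of length $2c_0$ proves (a).

(b) Let $0=\tau_0<\tau_1<\cdots$ be the strict descending ladder epochs of $S$. For a centred walk with finite positive variance, $\mathbb P(\tau_1>n)\sim cn^{-1/2}$, see [9, Sections XII.7 and XVIII.5]. Hence $\mathbb E\tau_1=\infty$, $\mathbb E\tau_1^{1/3}<\infty$, and
$$\mathbb P(\tau_n>N)\le n\,\mathbb E(\tau_1\wedge N)/N\le Cn/\sqrt N.$$
Because $S_{\tau_{j+1}}$ is a running minimum,
$$W_{\tau_{j+1}}\le e^{S_{\tau_{j+1}}-S_{\tau_j}}W_{\tau_j}+\tau_{j+1}-\tau_j.$$
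We take cube roots and use the strong Markov property. Since $\mathbb Ee^{S_{\tau_1}/3}<1$, we get $\sup_j\mathbb EW_{\tau_j}^{1/3}<\infty$. The recursion for $W$ then gives $\sup_j\mathbb EW_{\tau_j+i}^{1/3}<\infty$ for each $i$.

Fix $k\in\mathbb N$ and $\kappa>0$, and let $n=\lfloor\kappa\sqrt N\rfloor$. The times $\tau_j+i$ with $0\le j<n$ and $1\le i\le k\wedge(\tau_{j+1}-\tau_j)$ are distinct and lie in $[1,\tau_n]$. By the law of large numbers, there are $n(\mathbb E(\tau_1\wedge k)+o(1))$ of them. The expected number of them at which $W>K$ is $O(nK^{-1/3})$. Thus, with probability at least $1-C\kappa-o(1)$,
$$\sum\mathbf 1_{\{W_t\le K\}}\ge\tfrac\kappa2\,\mathbb E(\tau_1\wedge k)\sqrt N.$$
Let $k\to\infty$ and then $\kappa\to0$. ∎

The next lemma shows that selecting times by the size of the returns does not distort the law of the liquidity in the limit.

**Lemma 3.2.** *Assume (S) or (C), with $L$ ergodic and $X_0$ bounded. Let $K\to\infty$ with $K\le N$, and let $F_t=F(L_t,\dots,L_{t+m})$ be integrable. Then $b_N/\sum v_t$ has a finite limit, and*
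$$\frac{\sum v_tF_t}{\sum v_t}\to\mathbb EF_0,\qquad \mathbb E\sum v_t|F_t|\le Cb_N\log N.$$
*In (C) we also have $\sum\mathbf 1_{\{Y_t\le M\}}/\sum v_t\to0$ for every fixed $M$.*

*Proof.* Assume (S), and fix $M$. By Lemma 2.2, for large $N$ we have $1-v_t\le\mathbf 1_{\{Y_t^*>M\}}$ outside a finite set of times that does not depend on $N$. Birkhoff's theorem, followed by $M\to\infty$, gives $N^{-1}\sum(1-v_t)(1+|F_t|)\to0$. The claims follow.

Assume (C). Let $\mathcal G=\sigma(\epsilon_t:t\ge1)$ and $q=\min(1,\alpha_0/\alpha)$. By (3),
$$1+Y_t\ge qW_t,\qquad \mathbb E(Y_t\mid\mathcal G)\le CW_t.\tag{4}$$
Put $u_t=\mathbf 1_{\{W_t\le2K/q\}}$ and $\Sigma=\sum u_t$. Then $v_t\le u_t$, and $(u_t)$ is independent of $L$. Lemma 3.1 gives $\mathbb E\Sigma\le C\sqrt N\log N$ and $\Sigma/\sqrt N\to\infty$. The first of these proves the bound on $\mathbb E\sum v_t|F_t|$.

Split the range of $\log W_t$ into unit intervals and sum a geometric series. Lemma 3.1(a) then gives
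$$\mathbb E\sum u_tW_t/K\le C\sqrt N.$$
By Markov's inequality and (4), both $\mathbb E(u_t-v_t)$ and $\mathbb P(u_t=1,\,u_{t+1}=0)$ are at most $C\,\mathbb E(u_tW_t/K)$. Let $\mathcal N$ be the number of maximal intervals in the set $\{1\le t\le N:u_t=1\}$. We have shown that
$$\mathbb E\sum(u_t-v_t)+\mathbb E\mathcal N\le C\sqrt N.\tag{5}$$
In particular, $\sum v_t/\Sigma\to1$, $b_N/\sum v_t\to0$ and $\mathcal N/\Sigma\to0$.

By the $L^1$ ergodic theorem, for every $\varepsilon>0$ there is $C_\varepsilon$ such that $\mathbb E|\sum_{t=1}^n(F_t-\mathbb EF_0)|\le\varepsilon n+C_\varepsilon$ for all $n$. Conditionally on $\mathcal G$, we apply this to each of the $\mathcal N$ intervals and obtain
$$\mathbb E\Big(\Big|\sum u_t(F_t-\mathbb EF_0)\Big|\ \Big|\ \mathcal G\Big)\le\varepsilon\Sigma+C_\varepsilon\mathcal N.$$
Hence $\sum u_tF_t/\Sigma\to\mathbb EF_0$ for every integrable $F$. To replace $u_t$ by $v_t$, note that
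$$\sum(u_t-v_t)|F_t|\le M\sum(u_t-v_t)+\sum u_t|F_t|\mathbf 1_{\{|F_t|>M\}}.$$
After division by $\Sigma$, the right side tends to $\mathbb E|F_0|\mathbf 1_{\{|F_0|>M\}}$, which is arbitrarily small.

Finally, (4) and Lemma 3.1(a) give $\mathbb E\sum\mathbf 1_{\{Y_t\le M\}}=O(\sqrt N)$. This proves the last claim. ∎

Our condition on the innovations and on the integer thresholds $K,J$ is that, for some $\delta\in(0,1]$,
$$\mathbb E|\epsilon_0|^{2d+2\delta}<\infty,\qquad K\to\infty,\qquad K^{4/\delta}\le J\le N^{\delta/10}\ \text{ for large }N.\tag{6}$$
The choice $K=\lceil\log N\rceil$, $J=\lceil e^{\sqrt{\log N}}\rceil$ is admissible for every $\delta$, so $\delta$ need not be known.

**Lemma 3.3.** *Assume (6), and (S) or (C). Then the following hold.*

* **(P1)** *For $0\le i,j\le m$, we have $\langle B_{t+i}\rangle\to\mu$ and $\langle B_{t+i}B_{t+j}\rangle\to\mu^2+\lambda s(i-j)$.*
* **(P2)** *For $1\le n\le m$ and $G_t\in\{1,Y_t,Y_{t+1}\}$, we have $\langle G_tZ_{t+n}\rangle\to0$.*
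* **(P3)** *For $G_t\in\{1,Y_t,B_{t+1},\dots,B_{t+m}\}$, we have $\langle G_tZ_t\rangle\to0$. In Case II, also $\langle Y_{t+1}^2-\nu V_t^2\rangle\to0$.*
* **(P4)** *For $M\in\mathbb N$ and $\nu_M=\mathbb E(\eta_0^2\wedge M)$, we have $\langle Y_t^2((\eta_{t+1}^2\wedge M)-\nu_M)\rangle\to0$.*
* **(P5)** *The average $\langle Y_t\rangle$ tends to $\mu/(1-\alpha)$ if $\alpha<1$, and to $\infty$ otherwise. If $\alpha^2\nu\ge1$, then $\Gamma\to\infty$. If $\alpha^2\nu<1$, then $\Gamma\to\mathbb E(Y_0^*)^2$ and $\mathrm{cov}(Y_{t+i},Y_{t+j})\to\gamma(i-j)$ for $0\le i,j\le m+1$.*

*Proof.* By Remark 2.1, we take $L$ ergodic and $X_0$ bounded.

**Step 1: a martingale bound.** Let $p=1+\delta$ and $0\le n\le m$. Suppose that $\xi_t=\xi_t(K,J)$ is $\mathcal F_{t+n+1}$-measurable and that
$$\mathbb E(|\xi_t|^p\mid\mathcal F_t)\le CJ^4v_t\beta_t^2.\tag{7}$$
We claim that
$$\sum\big(\xi_t-\mathbb E(\xi_t\mid\mathcal F_{t+n})\big)=o\Big(\sum v_t\Big).\tag{8}$$
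Martingale differences $D_t$ satisfy $\mathbb E|\sum D_t|^p\le2\sum\mathbb E|D_t|^p$ for $1\le p\le2$, see [3]. We combine this with Doob's inequality and Lemma 3.2. For fixed $K$ and $J$, the probability that some partial sum up to time $N$ exceeds $\varepsilon b_N$ in absolute value is at most
$$C_\varepsilon J^4b_N^{-\delta}\log N.$$
In (C) this is $O(N^{-\delta/10}\log N)$. In (S), take $N=2^k$ and sum over all integer pairs $K,J\le N^{\delta/10}$. The result is $O(k2^{-2k\delta/5})$, so the Borel–Cantelli lemma applies. In both regimes the sum in (8) is $o(b_N)$, which proves the claim.

**Step 2: (P1) and (P4).** By Markov's inequality,
$$\mathbb E(v_t-w_t\mid\mathcal F_t)\le v_tV_t/J\le CKv_t\beta_t/J.$$
Hence (8) and Lemma 3.2 give $\sum w_t/\sum v_t\to1$. Truncating $F_t$ as in the proof of Lemma 3.2, we get $\langle F_t\rangle\to\mathbb EF_0$ for integrable $F$. This contains (P1).

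The variable $\xi_t=w_tY_t^2((\eta_{t+1}^2\wedge M)-\nu_M)$ satisfies (7), and
$$|\mathbb E(\xi_t\mid\mathcal F_t)|\le MK^2\,\mathbb E(v_t-w_t\mid\mathcal F_t)\le CMv_t\beta_t/K.$$
This proves (P4).

**Step 3: (P2).** Let $\xi_t=w_tG_tZ_{t+n}$ with $n\ge1$, so that $\mathbb E(\xi_t\mid\mathcal F_{t+n})=0$. On $\{w_t=1\}$ we have $G_t\le J$ and $V_{t+n}\le CJ\beta_t\prod_{i=2}^n(1+A_{t+i})$. Hence (7) holds, and (8) gives the claim.

**Step 4: (P3).** Take $k=1$ and $G_t$ as in (P3), or, in Case II, $k=2$ and $G_t=1$. Put
$$\xi_t=w_tG_t\big(Y_{t+1}^k-\mathbb E(\eta_0^k)\,V_t^k\,\mathbf 1_{\{\beta_t\le K\}}\big).$$
On $\{v_t=1\}$ we have $G_t\le K\vee\beta_t$ and $G_tV_t^k\le C(K\vee\beta_t)^2$. Thus $|\xi_t|\le CJ^2v_t\beta_t$, and (7) holds. For $x>0$,
$$\big|\mathbb E(\eta_0^k-\mathbb E\eta_0^k)\mathbf 1_{\{\eta_0\le x\}}\big|=\big|\mathbb E(\eta_0^k-\mathbb E\eta_0^k)\mathbf 1_{\{\eta_0>x\}}\big|\le Cx^{-\delta}.$$
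Using this with $x=J/V_t$ on $\{\beta_t\le K\}$, we find
$$|\mathbb E(\xi_t\mid\mathcal F_t)|\le Cv_t\big(K^2(K/J)^\delta+\beta_t^2\mathbf 1_{\{\beta_t>K\}}\big).$$
Here $K^2(K/J)^\delta\le1/K$. Lemma 3.2, applied to $\beta_t^2\mathbf 1_{\{\beta_t>M\}}$ with $M$ arbitrarily large, shows that $\sum v_t\beta_t^2\mathbf 1_{\{\beta_t>K\}}=o(\sum v_t)$. Hence $\sum\xi_t=o(\sum v_t)$. The summand required in (P3) differs from $\xi_t$ by at most $Cv_t\beta_t^2\mathbf 1_{\{\beta_t>K\}}$, so (P3) follows.

**Step 5: (P5).** In (C) we have $\alpha>1$, and the last claim of Lemma 3.2 gives $\langle Y_t\rangle\to\infty$ and $\Gamma\to\infty$.

In (S), let $\Phi_t$ be a nonnegative function of $(L,\epsilon)$ shifted by $t$. The argument at the start of the proof of Lemma 3.2, now with the event $\{Y_t^*+Y_{t+1}^*>M\}$, gives $\langle\Phi_t\rangle\to\mathbb E\Phi_0$. By truncation this also holds when the expectation is infinite. Since $\langle(Y_{t+i}-Y_{t+i}^*)^2\rangle\to0$, Lemma 2.2 gives (P5). In (S) this step uses only that $K,J\to\infty$. ∎

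### 3.2 The estimator and its range of consistency

For $a\ge0$ put $U_t(a)=Y_{t+1}-aY_t$ and
$$R_n(a)=\mathrm{cov}(U_t(a),U_{t+n}(a)),\qquad 1\le n\le m.$$
In Case II, also put
$$R_0(a)=\mathrm{cov}(U_t(a),U_t(a))-(1-\nu^{-1})\langle Y_{t+1}^2\rangle.$$
Let $\mathbf R(a)=(R_n(a))_{n\in I}$. Without trimming, $\mathbf R(\alpha)=\lambda\mathbf s$ is a sample version of the equations in [13, Lemma 2.7].

**Definition 3.4.** Let $(\hat\alpha_1,\hat\lambda)$ minimise the Euclidean norm $\|\mathbf R(a)-x\mathbf s\|$ over
$$0\le a\le\hat a:=\langle Y_{t+1}\rangle/\langle Y_t\rangle,\qquad x\in\mathbb R,$$
taking the smallest $a$ in case of a tie. Set
$$\hat l_1=\sqrt{\max(\hat\lambda,0)},\qquad \hat\alpha_0=\langle U_t(\hat\alpha_1)\rangle-\hat l_1,\qquad \hat\theta=(\hat\alpha_0,\hat\alpha_1,\hat l_1).$$
If a denominator vanishes, set $\hat\theta=0$.

After eliminating $x$, one minimises a polynomial of degree at most four on an interval. The constraint $a\le\hat a$ says that the fitted value of $\alpha_0+l_1$ is nonnegative. It replaces the choice of sign in [13].

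The next lemma is deterministic. It shows that the equations determine the parameters stably, even when their coefficients diverge.

**Lemma 3.5.** *Assume (S) or (C). Suppose that (P1)–(P5) hold for a given outcome along some sequence of values of $N$. Then, along this sequence,*
$$\Delta:=\|\mathbf R(\alpha)-\lambda\mathbf s\|+|\langle U_t\rangle-\mu|\to0,$$
*and eventually $\|\hat\theta-\theta\|\le C\Delta$. The constant depends only on $\theta$, $s$, $m$ and the law of $\epsilon_0$.*

*Proof.* **Step 1: the equations at the true parameter.** By (2),
$$U_tU_{t+n}=B_tB_{t+n}+B_{t+n}Z_t+(Y_{t+1}-\alpha Y_t)Z_{t+n},\tag{9}$$
and in Case II
$$U_t^2-(1-\nu^{-1})Y_{t+1}^2=B_t^2+\nu^{-1}(Y_{t+1}^2-\nu V_t^2)-2\alpha Y_tZ_t.\tag{10}$$
Hence (P1)–(P3) give $\langle U_{t+n}\rangle\to\mu$ for $0\le n\le m$, and $\Delta\to0$. Since $\hat a=\alpha+\langle U_t\rangle/\langle Y_t\rangle$, we eventually have $\hat a>\alpha$. By (P5),
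$$\hat a\to\bar a:=\max(1,\alpha).$$

**Step 2: reduction to a bound on an angle.** By bilinearity, $\mathbf R(a)-\mathbf R(\alpha)=(\alpha-a)\mathbf g(a)$, where
$$g_n(a)=k_n(a)+\mathrm{cov}(Y_t,U_{t+n}),\qquad k_n(a)=\mathrm{cov}(U_t(a),Y_{t+n}).$$
We will show that eventually
$$\mathrm{dist}(\mathbf g(a),\mathbb R\mathbf s)\ge c\max(\Gamma,\|\mathbf g(a)\|)\qquad\text{for all }a\in[0,\hat a].\tag{11}$$
This is enough. Indeed, the pair $(\alpha,\lambda)$ is admissible in Definition 3.4, so
$$\|(\alpha-\hat\alpha_1)\mathbf g(\hat\alpha_1)-(\hat\lambda-\lambda)\mathbf s\|\le2\Delta.$$
By (11), $|\hat\alpha_1-\alpha|\max(\Gamma,\|\mathbf g(\hat\alpha_1)\|)\le C\Delta$, and then $|\hat\lambda-\lambda|\le C\Delta$. Now $\Gamma$ is bounded away from zero, and
$$|\langle U_t(\hat\alpha_1)\rangle-\langle U_t\rangle|\le|\hat\alpha_1-\alpha|\sqrt\Gamma,\qquad |\hat l_1-l_1|\le|\hat\lambda-\lambda|/l_1.$$
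The bound on $\|\hat\theta-\theta\|$ follows.

If $\alpha^2\nu<1$, then by (P5) $\Gamma$ converges and $g_n(a)\to h_a(n)$ uniformly for bounded $a$. In this case (11) follows from Lemma 2.3 and compactness.

**Step 3: expansions when $\alpha^2\nu\ge1$.** Now $\Gamma\to\infty$. All error terms below are uniform in $a\in[0,\hat a]$. By (2), (P1)–(P3) and the Cauchy–Schwarz inequality,
$$\mathrm{cov}(Y_t,U_{t+n})=\langle Y_tB_{t+n}\rangle+\langle Y_tZ_{t+n}\rangle-\langle Y_t\rangle\langle U_{t+n}\rangle=O(\sqrt\Gamma)\tag{12}$$
for $0\le n\le m$. Write $\mathrm{cov}(Y_t,Y_t)=\chi\Gamma$, where $\chi\in[0,1]$. From $Y_{t+1}=\alpha Y_t+U_t$ we get
$$\langle Y_{t+1}\rangle^2=\alpha^2(1-\chi)\Gamma+O(\sqrt\Gamma),\qquad \mathrm{cov}(Y_t,Y_{t+1})=\alpha\chi\Gamma+O(\sqrt\Gamma).$$
Therefore
$$k_1(a)=\langle Y_{t+1}^2\rangle-\alpha^2\Gamma+\alpha(\alpha-a)\chi\Gamma+O(\sqrt\Gamma).\tag{13}$$

**Step 4: Case I.** Since $\nu>1$ and $\alpha^2\nu\ge1$, we have $\alpha\nu>\bar a$. Choose $M$ with $\alpha\nu_M>\bar a$. As $Y_{t+1}\ge\alpha Y_t\eta_{t+1}$, (P4) gives $\langle Y_{t+1}^2\rangle\ge\alpha^2\nu_M\Gamma-o(1)$. By (13),
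$$k_1(a)\ge\big(\alpha^2\nu_M-\alpha\bar a-o(1)\big)\Gamma\ge c\Gamma.$$
For $1\le n<m$, the identity $Y_{t+n+1}=\alpha Y_{t+n}+U_{t+n}$ gives
$$k_{n+1}(a)=\alpha k_n(a)+R_n(\alpha)+(\alpha-a)\,\mathrm{cov}(Y_t,U_{t+n})=\alpha k_n(a)+O(\sqrt\Gamma).$$
It follows that
$$\mathbf g(a)=k_1(a)\big[(1,\alpha,\dots,\alpha^{m-1})+o(1)\big].$$
By the choice of $m$, the vector $(1,\alpha,\dots,\alpha^{m-1})$ is not a multiple of $\mathbf s$. This proves (11).

**Step 5: Case II.** By (P1) and (P3), $\langle Y_{t+1}^2\rangle=\nu\alpha^2\Gamma+O(\sqrt\Gamma)$. By (12), $g_0(a)=(\alpha-a)\chi\Gamma+O(\sqrt\Gamma)$. Together with (13) and the recursion for $k_n$, this gives $\|\mathbf g(a)\|\le C\Gamma$.

Let $r_1=s(1)/s(0)$. We have $|r_1|<1$, since otherwise $|s(n)|=s(0)$ for all $n$. The linear form $z\mapsto z_1-r_1z_0$ vanishes at $\mathbf s$, and
$$g_1(a)-r_1g_0(a)=\Gamma\big[\psi(a,\chi)+o(1)\big],\qquad \psi(a,\chi)=(\nu-1)\alpha^2+\chi(\alpha-a)(\alpha-r_1).$$
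It remains to see that $\psi>0$ on the compact set $[0,\bar a]\times[0,1]$. This is clear if $\alpha\ge1$. If $\alpha<1$, it suffices to check the corners, because $\psi$ is affine in each variable. We have $\psi(a,0)>0$, and $\alpha^2\nu\ge1$ gives
$$\psi(0,1)\ge1-\alpha r_1>0,\qquad \psi(1,1)\ge(1-\alpha)(1+r_1)>0.$$
This proves (11). ∎

We can now state the main result.

**Theorem 3.6.** *Assume (L) and (6).*

*(i) If $\mathbb E\log(\alpha_1\epsilon_0^2)<0$, then $\hat\theta\to(\alpha_0,\alpha_1,l_1)$ almost surely.*

*(ii) If $\mathbb E\log(\alpha_1\epsilon_0^2)=0$, $\alpha_0>0$ and $0<\mathrm{Var}(\log\epsilon_0^2)<\infty$, then $\hat\theta\to(\alpha_0,\alpha_1,l_1)$ in probability.*

*Proof.* Part (i) follows from Lemmas 3.3 and 3.5. In (ii), Lemma 3.3 shows that every subsequence has a further subsequence along which the countably many limits (P1)–(P5) hold almost surely. Along it, $\hat\theta\to\theta$ almost surely by Lemma 3.5. ∎

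When $\epsilon$ and $L$ have more moments, larger thresholds give a rate. The condition $\alpha_1^r\,\mathbb E|\epsilon_0|^{2r}<1$ below holds for all small $r>0$ whenever $\Lambda<0$. For $r=4$ it is the condition of [13].

**Theorem 3.7.** *Assume (L), $\mathbb E\epsilon_0^8<\infty$, $\mathbb EL_0^6<\infty$, and $\alpha_1^r\,\mathbb E|\epsilon_0|^{2r}<1$ for some $r\in(0,4]$. Suppose that $N^{-1}\sum L_t$ and $N^{-1}\sum L_tL_{t+n}$, $0\le n\le m$, differ from their expectations by $O_{\mathbb P}(e_N)$, where $e_N\to0$. Then, with $K=N^{1/(4+r)}$ and $J=\infty$,*
$$\hat\theta-\theta=O_{\mathbb P}\big(e_N+N^{-r/(4+r)}\big).$$

*Proof.* Regime (S) holds by Jensen's inequality, and we may take $X_0$ bounded. By independence and Hölder's inequality,
$$\mathbb E\big[\beta_t^2(B_jA_{j+1}\cdots A_t)^r\big]\le(\mathbb EA_0^r)^{t-j}\,\mathbb E\beta_0^{2+r}.$$
We sum in (3), using Minkowski's inequality if $r\ge1$ and subadditivity if $r<1$. This gives $\sup_t\mathbb E\beta_t^2Y_t^r<\infty$. Hence $\mathbb E\sum(1-v_t)\beta_t^2\le CNK^{-r}$, and the errors in (P1) are $O_{\mathbb P}(e_N+K^{-r})$.

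Since $w_t=v_t$, the numerator of each average in (P2)–(P4) is a sum of martingale differences. Each summand has degree at most two in every $\eta_{t+i}$, $i\ge1$, and its second moment is at most
$$C\,\mathbb E\big[v_t(Y_t+\beta_t)^4\big]\le CK^{4-r}.$$
These averages are therefore $O_{\mathbb P}(K^{2-r/2}N^{-1/2})=O_{\mathbb P}(K^{-r})$. By (9) and (10), $\Delta=O_{\mathbb P}(e_N+K^{-r})$.

Property (P5) holds by Step 5 of the proof of Lemma 3.3. Lemma 3.5 and the subsequence argument now give $\mathbb P(\|\hat\theta-\theta\|\le C\Delta)\to1$. ∎

The range in Theorem 3.6 cannot be enlarged, even if $\alpha_1$ and all laws are known and the liquidity is observed.

**Theorem 3.8.** *Suppose that $\epsilon_0$ has a positive, continuously differentiable density $f$ with $\int|xf'(x)|\,dx<\infty$. Fix a nonrandom $X_0$, the law of $L$, and a value of $\alpha_1$ with $\Lambda>0$. Then the laws of $(L,(X_t)_{t\ge1})$ under any two values of $(\alpha_0,l_1)\in(0,\infty)^2$ are equivalent. In particular, no estimator of $(\alpha_0,l_1)$ is consistent at two different values.*

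*Proof.* Let $\mathbb P$ and $\mathbb P'$ be the two laws on the path space, and let $V_t'=\alpha Y_t+\alpha_0'+l_1'L_t$. Put $f_v(x)=v^{-1/2}f(xv^{-1/2})$. Differentiation in $\log v$ gives $\int|f_v-f_{v'}|\le C|\log(v/v')|$.

On $\mathcal F_N$, the density of $\mathbb P'$ with respect to $\mathbb P$ is $\prod_{t=0}^{N-1}\ell_t$, where
$$\ell_t=f_{V_t'}(X_{t+1})/f_{V_t}(X_{t+1})>0.$$
By (3), $\mathbb P$-almost surely $\min(V_t,V_t')\ge\alpha Y_t\ge\alpha_0A_1\cdots A_t$ for $t\geq1$. Hence
$$\mathbb E(|\ell_t-1|\mid\mathcal F_t)\le C|\log(V_t/V_t')|\le\frac{C(1+L_t)}{A_1\cdots A_t}.$$
The right side is almost surely summable, because $\Lambda>0$ and $L_t=o(t)$. An adapted nonnegative series converges wherever the series of its conditional means does, so $\sum_{t\ge0}|\ell_t-1|<\infty$ almost surely.

Thus $\prod_{t\ge0}\ell_t>0$ holds $\mathbb P$-almost surely. This product is the density of the absolutely continuous part of $\mathbb P'$ with respect to $\mathbb P$. Therefore $\mathbb P\ll\mathbb P'$, and the converse follows by symmetry. Equivalent laws give the same limits in probability. ∎

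**Corollary 3.9.** *Assume (L) and (6), let $\epsilon_0$ and $X_0$ be as in Theorem 3.8, and let $(\alpha_0,l_1)$ range over $(0,\infty)^2$. Then consistent estimation of $\theta$ is possible if and only if*
$$\alpha_1\le\exp(-\mathbb E\log\epsilon_0^2),$$
*and $\hat\theta$ is consistent on this entire range.*

*Proof.* The density is bounded near zero and $\mathbb E\epsilon_0^2=1$, so $0<\mathrm{Var}(\log\epsilon_0^2)<\infty$. Apply Theorems 3.6 and 3.8. ∎

**Remark 3.10.** For Gaussian innovations the bound is $2e^{\gamma_E}\approx3.562$, where $\gamma_E$ is Euler's constant. The bound in [13] is $105^{-1/4}\approx0.312$. We do not treat the critical case with $\alpha_0=0$, and we do not claim that the rates in Theorem 3.7 are optimal.

### 3.3 Examples

#### 3.3.1 Fractional Brownian liquidity

Let $L_t=(B^H_{t+1}-B^H_t)^2$, where $B^H$ is a fractional Brownian motion. This sequence is ergodic and has all moments. If $H\ne\frac12$, then $s(n)\sim cn^{4H-4}$, so Case I applies. Theorem 3.6 then covers, for instance, Student innovations with any unknown number of degrees of freedom above two. The value $H=\frac12$ falls under Case II.

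By Wick's formula, $\mathrm{Cov}(L_0L_n,L_tL_{t+n})=O(t^{4H-4})$, since every pairing that links the two groups has at least two links. In Theorem 3.7 we can therefore take $e_N=N^{-1/2}$ for $H<\frac34$, $e_N=(\log N/N)^{1/2}$ for $H=\frac34$, and $e_N=N^{2H-2}$ for $H>\frac34$. For Gaussian innovations and $H<\frac34$, this gives the rate $N^{-1/2}$ when $\alpha_1<105^{-1/4}$, the rate $N^{-1/3}$ when $\alpha_1<3^{-1/2}$, and the rate $N^{-1/5}$ when $\alpha_1<1$.

#### 3.3.2 Poisson and Rosenblatt liquidity

The squared increments of a compensated Poisson process with unit intensity are i.i.d. They fall under Case II, with $e_N=N^{-1/2}$. The squared increments of a Rosenblatt process are shifts of a square integrable functional of white noise. They form a mixing sequence in the sense of ergodic theory, so (L) holds and Theorem 3.6 applies.

#### 3.3.3 A liquidity for which the kurtosis is needed

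We construct two models in Case II with the same returns and the same function $s$, but with different parameters. Spectral densities are normalised as Fourier series of autocovariances. Put
$$P(\omega)=|1-\tfrac12e^{i\omega}|^2,\qquad Q(\omega)=|1-\tfrac14e^{i\omega}|^2.$$
Since $4P-Q=\frac{63}{16}-\frac72\cos\omega>0$, there is a bounded centred ARMA(1,1) process $\xi$, driven by random signs, with spectral density $Q/(4P-Q)$. For small $\kappa>0$ let
$$L_t=1+\kappa\xi_t,\qquad \epsilon_t=\epsilon_t'\sqrt{1+u\epsilon_t''},$$
where $\epsilon'$ and $\epsilon''$ are further independent sequences of i.i.d. symmetric signs. Let $X$ be the stationary solution of (1) with $\theta=(3,\frac12,1)$. The moment $\mathbb EV_0^2\ge64$ is continuous in $u$, so we can choose $u\in(0,\kappa/8]$ with $\mathbb EZ_0^2=u^2\,\mathbb EV_0^2=\kappa^2$. By (2), the spectral density of $Y$ is
$$\frac{\kappa^2}{P}\Big(1+\frac Q{4P-Q}\Big)=\frac{4\kappa^2}{4P-Q}.$$

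Now put $L_t'=\frac12(Y_{t+1}-\frac14Y_t-4)$. This process is ergodic, has mean one and is independent of $\epsilon'$. It is positive for small $\kappa$, because $Y_t\to8$ uniformly as $\kappa\to0$. Its spectral density is $\kappa^2Q/(4P-Q)$, the same as that of $L$. Finally,
$$X_{t+1}=\epsilon'_{t+1}\sqrt{4+\tfrac14X_t^2+2L_t'}.$$
Thus the same process $X$ solves (1) with $\theta=(4,\frac14,2)$ and the same function $s$. Without further information, such as the kurtosis, none of the three parameters is identified in this example.
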